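# A Deterministic O(log\* n)-Approximation for Budgeted Spanning Trees of Fixed Diameter

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the bounded-diameter spanning tree problem [7, ND4] when the budget on cost may not be exceeded. The input is a connected undirected graph $G=(V,E)$ on $n$ vertices, an arbitrary non-negative cost function $c$ on $E$, and a budget $B$. We seek a spanning tree of cost at most $B$ whose diameter, counted in edges, is as small as possible. Let $\mathrm{OPT}_D$ be the least cost of a spanning tree of diameter at most $D$. Computing it is NP-hard for every fixed $D\ge4$. Budgeted problems of this kind have the COST-DISTANCE problem [16] as a Lagrangian relaxation. Chekuri, Khanna, and Naor [2] derandomized the logarithmic approximation for COST-DISTANCE through a linear program, whose integrality gap is now known to be logarithmic as well [9].

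The known algorithms for the budgeted problem overspend. Marathe *et al* [15] obtain cost $O(\log n)\,\mathrm{OPT}_D$ and diameter $O(D\log n)$. Either factor can be lowered to $O(1/\delta)$ if the other is raised to $O(n^\delta/\delta)$ [11, 12]. For fixed $D$, Kortsarz and Peleg [13] keep the diameter and lose $O(\log n)$ in cost. We know of no algorithm for general costs that respects the budget and has a non-trivial diameter guarantee. The hardness results we know of exclude only small constant factors (see [18]). When the constraint is on the maximum degree, Goemans [10] showed that the cost can be kept exactly, with a degree violation independent of $n$. It is natural to ask whether the same holds for diameter. We show that for fixed $D$ the right violation is $\log^* n$, under the assumption stated below.

- For every fixed $D$, a deterministic polynomial-time algorithm finds a spanning tree of cost **at most $\mathrm{OPT}_D$** and diameter $O(\log^* n)$. For fixed $\varepsilon>0$, the cost can even be held to $\mathrm{mst}(G)+\varepsilon(\mathrm{OPT}_D-\mathrm{mst}(G))$, where $\mathrm{mst}(G)$ is the cost of a minimum spanning tree. The running time is $n^{O(D)}$, and the hidden constant is $(D/\varepsilon)^{D^{O(D)}}$ (Theorem 3.1).
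- Already for $D=4$, diameter $\log^* n-O(1)$ cannot be beaten in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ (Theorem 4.1).
- Some restriction on $D$ is necessary. For every $\delta>0$, it is NP-hard to distinguish optimal diameter at most $n^\delta$ from at least $n^{1-\delta}$ (Theorem 4.2).

A $\log^*$ threshold is known for the asymmetric $k$-center problem. We borrow the idea of repeated covering from its algorithm [17], and the idea of layered set systems from its hardness proof [3].

**Excess:** Fix any root $r$. For $F\subseteq E$, let $G/F$ be the multigraph obtained by contracting $F$. The *excess* of $F$ is
$$\mathrm{ex}_G(F)=c(F)+\mathrm{mst}(G/F)-\mathrm{mst}(G).$$
For a forest $F$, this is the extra cost of forcing $F$ into a spanning tree. For $\theta\ge0$, let $G_\theta$ be the spanning subgraph formed by the edges of cost at most $\theta$. Let $N_\theta(U)$ be the number of its components that meet $U$. Kruskal's algorithm gives $\mathrm{mst}(G)=\int_0^\infty (N_\theta(V)-1)\,d\theta$. For disjoint $F$ and $F'$,
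$$\mathrm{ex}_G(F\cup F')=\mathrm{ex}_G(F)+\mathrm{ex}_{G/F}(F'),\tag{1}$$
$$0\le \mathrm{ex}_G(F')\le \mathrm{ex}_{G/F}(F').\tag{2}$$
Identity (1) is immediate. The excess of one edge is its cost minus the least $\theta$ at which its ends are connected in $G_\theta$, and contraction can only lower this $\theta$. This gives (2) for one edge, and (1) extends it to sets.

If $F$ is a tree with vertex set $U$, then
$$\mathrm{ex}_G(F)=c(F)-\int_0^\infty (N_\theta(U)-1)\,d\theta.\tag{3}$$
Given a spanning tree $T^*$ and a component $K$ of $G_\theta$, let $\mu_\theta(K)$ be the number of components of $T^*_\theta$ inside $K$. Then
$$\mathrm{ex}_G(T^*)=c(T^*)-\mathrm{mst}(G)=\int_0^\infty\sum_K(\mu_\theta(K)-1)\,d\theta.\tag{4}$$

Our algorithm approximates the excess rather than the cost, in three steps: (a) Find a tree of constant depth that misses a $p$ fraction of the vertex weight and has excess $O(\log(1/p))$ times the optimal excess. (b) Contract it and repeat with an exponentially smaller $p$. After $\log^* n$ rounds this gives a spanning tree whose excess is within a constant factor of optimal. (c) Remove the constant factor by trading most of the first round's edges for minimum spanning tree edges.

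Logarithms are to base 2. Running times omit a factor polynomial in the input length.

## 2 Covering Most of the Vertices

In this section $G$ has a spanning tree $T^*$ of depth at most $h$ from $r$, where $h\ge2$. Its excess is $X$. The algorithm knows neither $T^*$ nor $X$.

The difficulty is that excess is not additive: the union of two trees of excess zero can have arbitrarily large excess. We will decompose $G$ into directed instances with additive prices, nested at most $h$ deep. We begin with the routine that solves one such instance. It applies the rounding of Garg, Konjevod, and Ravi [8] to a path formulation of the kind used in [5], with conditional expectations as in [2].

**LP Formulation:** Consider a digraph with a sink $s$ and non-negative arc prices. Let $P$ range over the simple paths of at most $d$ arcs that end at $s$. Let $v(P)$ be the first vertex of $P$, and $a(P)$ the price of its first arc (zero for the trivial path). Write $P\succeq P'$ if $P'$ is a suffix of $P$.

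$$\min\ \sum_P a(P)\,y_P$$

subject to:

$$\begin{array}{rcll}\sum_{P:\,v(P)=v}y_P&=&1&\forall\,v\\ \sum_{P\succeq P':\,v(P)=v}y_P&\le&y_{P'}&\forall\,v,\,P'\\ y_P&\ge&0&\forall\,P\end{array}$$

An arc set *serves* $v$ if it contains a path of at most $d$ arcs from $v$ to $s$.

LEMMA 2.1. *Suppose the digraph has a spanning in-tree to $s$ of depth at most $d$ and price $Y$. Given non-negative vertex weights and $p\in(0,1)$, we can find in time $n^{O(d)}$ an arc set of price at most $2(d+1)(1+\ln(1/p))Y$ that serves all but at most a $p$ fraction of the weight.*

*Proof.* The paths of the in-tree form a feasible solution, so an optimal solution $y$ has value $L\le Y$. Discard the paths with $y_P=0$. Give each non-trivial path $P$ an independent coin with success probability $y_P/y_{P^-}$, where $P^-$ is $P$ without its first arc. Keep $P$ if the coins of all its non-trivial suffixes succeed, which happens with probability $y_P$. The arcs of the kept paths have total price at most $Z=\sum_{P\text{ kept}}a(P)$, and $\mathbf E[Z]=L$.

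Let $J_v$ count the kept paths starting at $v$, so that $\mathbf E[J_v]=1$. Two paths $P,P''$ with longest common suffix $P'$ are both kept with probability $y_Py_{P''}/y_{P'}$. A path has at most $M=d+1$ suffixes, so the second constraint gives $\mathbf E[J_v^2]\le M$. Hence $\varphi_v=1-(1-J_v/M)^2$ has expectation at least $1/M$. It is also at most the indicator of $J_v\ge1$.

Let $w$ be the weights of the vertices not yet served, scaled to sum to one. The quantity
$$\sum_v w(v)\varphi_v-\frac{Z}{2ML}$$
has expectation at least $1/(2M)$. (If $L=0$, then $Z=0$ and we omit the last term.) It is a polynomial in the coins with $n^{O(d)}$ monomials, so conditional expectations find an outcome that attains this bound. That outcome serves a fraction $\gamma\ge1/(2M)$ of the remaining weight, at price at most $2ML\gamma$.

Repeat until at most a $p$ fraction of the original weight remains. The values $\gamma$ before the last iteration sum to at most $\ln(1/p)$, and the last is at most 1. This bounds both the price and the number of iterations. □

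**Labels:** A *cluster* is a single vertex or a component of some $G_\theta$. The clusters form a laminar family. For a cluster $K\ne V$, let $\tau(K)$ be the least cost of an edge leaving $K$. Put $\tau(V)=1+\max_e c(e)$. We use three facts:

- $\tau$ is monotone under inclusion of clusters.
- If $\theta<\tau(K)$, then every component of $G_\theta$ that meets $K$ lies inside $K$.
- If $K\ne V$ is a component of $G_\theta$, then $\theta<\tau(K)$.

A *labeling* gives $r$ the label 0 and every other vertex a label in $\{1,\dots,h\}$. A vertex *leads* a cluster if it is the only vertex of least label in that cluster. The *loss* of a labeling is the integral over $\theta$ of the number of leaderless components of $G_\theta$.

LEMMA 2.2. *A labeling of loss at most $X$ can be found in polynomial time.*

*Proof.* Label each vertex by its depth in $T^*$. If $\mu_\theta(K)=1$, then $K$ spans a subtree of $T^*$, whose top vertex leads $K$. So every leaderless component has $\mu_\theta(K)\ge2$, and the loss is at most $X$ by (4).

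A labeling of minimum loss can be found by dynamic programming over the laminar family. The state of a cluster is its least label, together with whether that label occurs once or more than once. The maximal subclusters of a cluster are combined one at a time. □

**Territories:** Fix such a labeling. The *territory* $Q(z)$ is the largest cluster that $z$ leads, and $\tau_z=\tau(Q(z))$. Thus $Q(r)=V$. If $u\in Q(z)\setminus\{z\}$, then $u$ has a larger label than $z$, so laminarity gives $Q(u)\subseteq Q(z)\setminus\{z\}$. Hence $Q(z)\setminus\{z\}$ is partitioned into maximal territories, whose leaders we call the *children* of $z$. Labels increase from parent to child, so this hierarchy has height at most $h$.

For each $z$ we define a digraph $I(z)$ on $Q(z)$ with sink $z$. Let $z'$ be a child of $z$, and let $u\in Q(z')$.

- Every edge $uv$ with $v\in Q(z)$ gives an arc $u\to v$ of price $\max\{c(uv)-\tau_{z'},0\}$.
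- If $z\ne r$, there is also an *escape arc* $u\to z$ of price $\tau_z-\tau_{z'}$.

An escape arc corresponds to no edge. It pays for leaving a piece unconnected until a larger territory is processed. From now on, $d=2h+1$.

LEMMA 2.3. *Each $I(z)$ has a spanning in-tree of depth at most $d$, and these in-trees can be chosen to have total price at most $2X$.*

*Proof.* Take the forest on $Q(z)$ formed by the edges of $T^*$ of cost less than $\tau_z$. Direct the component of $z$ toward $z$. Direct every other component toward an arbitrary vertex of it, and give that vertex its escape arc. For $z=r$ the forest is all of $T^*$, so no escape arc is needed. Since $T^*$ has diameter at most $2h$, the depth is at most $d$.

For $u\ne z$, let $c'(u)$ be the cost of its outgoing edge, or $\tau_z$ if it escapes. If $u$ lies in the territory of the child $z'$, then the price of its arc is the measure of the set of $\theta$ with $\tau_{z'}\le\theta<c'(u)$. For each such $\theta$, charge one unit to the component $K$ of $G_\theta$ that contains $u$.

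Since $\theta<\tau_z$, we have $K\subseteq Q(z)$. Since $\theta\ge\tau_{z'}$, we have $K\not\subseteq Q(z')$. Thus $Q(z)$ is the smallest territory containing $K$, and the pair $(K,\theta)$ is charged for only one $z$.

Every vertex that charges $(K,\theta)$ is the top of a component of $T^*_\theta$ in the directed forest, and that component does not contain $z$. If $z\in K$, the charge is therefore at most $\mu_\theta(K)-1$. If $z\notin K$, it is at most $\mu_\theta(K)$. In the latter case $K$ is leaderless, since a leader's territory would contain $K$ and be smaller than $Q(z)$. By (4) and Lemma 2.2, the total price is at most $X+X$. □

LEMMA 2.4. *Let $H=(4h+3)^h$ and $\kappa=\lceil4(d+1)(2+h\ln d)\rceil$. Given non-negative vertex weights $w$ and $0<p\le1/2$, we can find in time $n^{O(h)}$ a tree $F$ containing $r$ that has diameter at most $H$, misses weight at most $p\,w(V)$, and satisfies $\mathrm{ex}_G(F)\le\kappa\log(1/p)\,X$.*

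*Proof.* We choose arcs in a downward pass over the hierarchy and assemble the tree in an upward pass.

*Downward pass.* Put $p'=p/d^h$ and $w_r=w$. At $z$, apply Lemma 2.1 to $I(z)$ with weights $w_z$ and parameter $p'$, obtaining an arc set $R(z)$. For each served vertex $u$, fix a serving path $P_z(u)$. For a child $z'$ and $v\in Q(z')$, set
$$w_{z'}(v)=\sum_{u\text{ served}:\ v\in P_z(u)}w_z(u).$$
The children together receive at most $d\,w_z(Q(z))$ weight. By Lemmas 2.1 and 2.3, the sets $R(z)$ have total price at most
$$4(d+1)(1+\ln(d^h/p))X\le\kappa\log(1/p)\,X.$$

*Upward pass.* We build a collection $\mathcal T(z)$ of vertex-disjoint trees inside $Q(z)$, called *pieces*. Form a digraph whose nodes are the single vertex $z$ and the pieces of the children of $z$. Its arcs are the arcs of $R(z)$ that join different nodes. Discard the nodes that cannot reach $z$ within $d$ arcs, and take a breadth-first in-tree on the rest. For each arc of this in-tree other than an escape arc, add the corresponding edge of $G$. The resulting trees form $\mathcal T(z)$. One of them contains $z$, and there is one more for each escape arc used.

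In particular, $\mathcal T(r)$ is a single tree $F$. A path in a new piece visits at most $2d+1$ nodes. By induction, a path in $F$ has at most $(2d+1)^h=H$ vertices.

*Missed weight.* Let $m_z$ be the $w_z$-weight of the vertices of $Q(z)$ that $\mathcal T(z)$ misses. Suppose $u$ is served and all vertices of $P_z(u)$ other than $z$ lie in pieces of the children. Then the node containing $u$ is not discarded. Hence
$$m_z\le p'\,w_z(Q(z))+\sum_{z'\text{ child of }z}m_{z'}.$$
It follows that $m_r\le p'(1+d+\dots+d^{h-1})\,w(V)\le p\,w(V)$.

*Excess.* For a collection $\mathcal T$ of disjoint trees in $Q(z)$ that together have vertex set $U$, define
$$\Psi_z(\mathcal T)=\sum_{C\in\mathcal T}\big(c(C)+\tau_z\big)-\int_0^{\tau_z}N_\theta(U)\,d\theta.$$
By (3), $\Psi_r(\mathcal T(r))=\mathrm{ex}_G(F)$. It therefore suffices to prove that
$$\Psi_z(\mathcal T(z))\le\mathrm{price}(R(z))+\sum_{z'\text{ child of }z}\Psi_{z'}(\mathcal T(z')).\tag{5}$$

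A tree $C$ meets at most $1+|\{e\in C:c(e)>\theta\}|$ components of $G_\theta$. Removing $C$ from $\mathcal T(z')$ thus lowers the integral by at most $\tau_{z'}+c(C)$, and so does not increase $\Psi_{z'}$. In proving (5) we may therefore replace each $\mathcal T(z')$ by its undiscarded pieces. Let $U_{z'}$ be their vertex set, and let $U$ be the vertex set of $\mathcal T(z)$.

Each such piece $C$ has one outgoing arc in the in-tree. That arc adds either the cost of its edge or, if it is an escape arc, one term $\tau_z$. In both cases the amount is at most $\tau_{z'}$ plus the price of the arc. Thus
$$\sum_{C\in\mathcal T(z)}(c(C)+\tau_z)\le\tau_z+\mathrm{price}(R(z))+\sum_{z'}\sum_{C\in\mathcal T(z')}(c(C)+\tau_{z'}).$$
For $\theta<\tau_{z'}$, the components of $G_\theta$ that meet $U_{z'}$ lie inside $Q(z')$. They are distinct for distinct children, and none contains $z$. Thus
$$\int_0^{\tau_z}N_\theta(U)\,d\theta\ge\tau_z+\sum_{z'}\int_0^{\tau_{z'}}N_\theta(U_{z'})\,d\theta.$$
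Subtracting gives (5). □

When $X=0$, we can take $R(z)$ to be all arcs of price zero, which serve every vertex by Lemma 2.3. So if some minimum spanning tree has depth at most $h$, we find one of diameter at most $(4h+3)^h$, in time polynomial in both $n$ and $h$.

## 3 Meeting the Budget

Now let $T^*$ be an optimal tree of diameter at most $D$, and let $X=\mathrm{OPT}_D-\mathrm{mst}(G)$. We use Section 2 with $h=D$. For $U\ni r$, the graph $G/U$ has $U$ contracted into the root. We first show that the optimal excess falls as $U$ grows.

LEMMA 3.1. *There are non-negative vertex weights $w^*$ with $w^*(V)\le2X$ such that, for every $U\ni r$, the graph $G/U$ has a spanning tree of depth at most $D$ and excess at most $w^*(V\setminus U)$.*

*Proof.* For each $\theta$ and each component $K$ of $G_\theta$ with $\mu_\theta(K)\ge2$, mark the first vertex, in a fixed order, of every component of $T^*_\theta$ inside $K$. Let $w^*(v)$ be the measure of the set of $\theta$ at which $v$ is marked. Since $\mu\le2(\mu-1)$ for $\mu\ge2$, (4) gives $w^*(V)\le2X$.

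Take a minimum spanning tree of $T^*/U$. Its paths to the root are paths of $T^*$, so its depth is at most $D$. Its excess in $G/U$ is the integral of the number of components of $T^*_\theta$ that avoid $U$, minus the number of components of $G_\theta$ that avoid $U$. The components with $\mu_\theta(K)=1$ cancel. Every other component of $T^*_\theta$ that avoids $U$ has a marked vertex outside $U$. □

The weights $w^*$ depend on the unknown optimum. A similar obstacle arises in [2], where an LP supplies estimates of the optimal distances. Here we instead build a short list of trees that contains a good choice for every weight function.

LEMMA 3.2. *Suppose $G/U$ has a spanning tree of depth at most $D$ and excess $X'$. Let $p=4^{-b}\ge1/n$, where $b\ge1$ is an integer. In time $n^{O(D)}$ we can list $N=\lceil2p^{-1}\log n\rceil$ trees of $G/U$ containing the root, each of depth at most $H$ and excess at most $4\kappa bX'$, such that every vertex is missed by at most $pN$ of them.*

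*Proof.* We use multiplicative weights. Start with unit weights and apply Lemma 2.4 with parameter $p/3$ a total of $N$ times. After each call, double the weights of the missed vertices. The excess bound holds because $\log(3/p)\le4b$. The final total weight is at most $ne^{pN/3}$. So a vertex is missed at most $\log n+(pN/3)\log e\le pN$ times. □

**Thinning:** The next lemma divides the excess of a shallow tree by any desired factor. Its depth bound is exponential in the depth of that tree, so we will apply it only to the first round.

LEMMA 3.3. *Let $A$ be a spanning tree of depth at most $H$ in a rooted multigraph $G$, and let $q\ge2$ be an integer. In polynomial time we can find a spanning tree of depth at most $(4q)^H$ and excess at most $\mathrm{ex}_G(A)/q$.*

*Proof.* Order the edges of $A$ arbitrarily. Let $g(e)$ be the excess of $e$ after its predecessors have been contracted. By (1) and (2), $g\ge0$, $g(A)=\mathrm{ex}_G(A)$, and $\mathrm{ex}_G(S)\le g(S)$ for all $S\subseteq A$.

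Let $T(S)$ be the cheapest spanning tree containing $S$, found by Kruskal's algorithm with fixed tie-breaking. Its excess is $\mathrm{ex}_G(S)$. If $S\subseteq S'$, then $T(S')\subseteq T(S)\cup S'$.

Start with $S=\emptyset$ and run stages $j=H,\dots,1$. Stage $j$ adds some of the edges that join depth $j$ to depth $j-1$ in $A$. Each component of $(V,S)$ is a subtree of both $A$ and $T(S)$. Call it a *candidate* if its top vertex in $A$ has depth exactly $j$. Number each candidate by counting the candidates that meet the path of $T(S)$ from $r$ to it, itself included. Select the candidates in one residue class modulo $q$, and add to $S$ the edges of $A$ above their top vertices. Choose the class for which these edges have least $g$-weight. At the end $g(S)\le g(A)/q$, so $T(S)$ has the required excess.

For the depth, call a vertex *$j$-high* if the top of its component of $(V,S)$ has depth at most $j$ in $A$. Let $L_j$ be the largest number of vertices on a path of $T(S)$ that has no $j$-high vertex. This is measured just before stage $j$, or at the end if $j=0$. Clearly $L_H=0$.

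Consider a path with no $(j-1)$-high vertex after stage $j$. Both ends of each newly added edge are $(j-1)$-high, so the path already lay in the previous tree. It avoids the selected candidates and all vertices of depth less than $j$ in $A$. In the previous tree it consists of at most two downward paths, and along each of them the candidates have consecutive numbers. So it meets at most $2q-2$ candidates, each in a subpath of at most $2H$ vertices. The rest of it consists of at most $2q-1$ subpaths that had no $j$-high vertex before the stage. Therefore
$$L_{j-1}+2H\le(2q-1)(L_j+2H),$$
and $L_0+2H\le2H(2q)^H\le(4q)^H$. At the end, the $0$-high vertices form the component of $r$, which has depth at most $H$. So $T(S)$ has depth at most $L_0+H$. □

THEOREM 3.1. *Let $D\ge2$ and $0<\varepsilon\le1$, and suppose $G$ has a spanning tree of diameter at most $D$. There is a deterministic algorithm, running in time $n^{O(D)}$, that finds a spanning tree $T$ with*
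$$c(T)\le\mathrm{mst}(G)+\varepsilon\,(\mathrm{OPT}_D-\mathrm{mst}(G))\le\mathrm{OPT}_D$$
*and diameter at most $f(D,\varepsilon)\log^*n$, where $f(D,\varepsilon)=(D/\varepsilon)^{D^{O(D)}}$.*

*Proof.* Put $b_1=\lceil\log(32\kappa/\varepsilon)\rceil$ and $b_{i+1}=2^{b_i}$. Let $t$ be the first index with $4^{b_t}>n$, so that $t\le\log^*n$.

Start with $U_0=\{r\}$. In round $i<t$, apply Lemma 3.2 to $G/U_{i-1}$ with $b=b_i$. Choose a tree $F_i$ from the list, and add its vertices to $U_{i-1}$ to obtain $U_i$. In round $t$, apply Lemma 2.4 with unit weights and $p=1/(n+1)$. This gives a tree $F_t$ that spans $G/U_{t-1}$. Since $\log(n+1)\le2b_t$, it also obeys the excess bound of Lemma 3.2 with $b=b_t$.

We try all sequences of choices. By Lemma 3.1, each of them can be completed. Since $b_{i+1}\ge2b_i$ and $4^{b_i}\le n$ for $i<t$, there are at most $(3\log n)^t n^2=n^{2+o(1)}$ sequences.

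By averaging over each list, some sequence satisfies $w^*(V\setminus U_i)\le2\cdot4^{-b_i}X$ for all $i<t$. For that sequence, $F_1$ has excess at most $4\kappa b_1X$. By Lemma 3.1, the excess of $F_{i+1}$ in $G/U_i$ is at most
$$4\kappa\,2^{b_i}\cdot2\cdot4^{-b_i}X=8\kappa\,2^{-b_i}X.$$
Let $F^+=F_2\cup\dots\cup F_t$. By (1) and (2),
$$\mathrm{ex}_G(F^+)\le\mathrm{ex}_{G/F_1}(F^+)\le16\kappa\,2^{-b_1}X\le\varepsilon X/2,$$
$$\mathrm{ex}_{G/F^+}(F_1)\le\mathrm{ex}_G(F_1\cup F^+)\le(4\kappa b_1+1)X.$$

Each component of $(V,F^+)$ contains exactly one vertex of $U_1$. Hence $F_1$ is a spanning tree of $G/F^+$ of depth at most $H$. Apply Lemma 3.3 to it with $q=\lceil2(4\kappa b_1+1)/\varepsilon\rceil$, and add $F^+$ to the result. By (1), this is a spanning tree of $G$ of excess at most $\varepsilon X$.

For every sequence of choices, a path in the final tree visits at most $2(4q)^H+1$ components of $(V,F^+)$. It has at most $2tH$ vertices in each. As $H=D^{O(D)}$ and $q=(D/\varepsilon)^{O(1)}$, the diameter bound follows. We output the cheapest tree found. □

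Given a budget $B$, run the algorithm with $\varepsilon=1$ for $D=2,3,\dots$, skipping any $D$ for which an LP is infeasible. Stop at the first tree within the budget. If the optimal diameter is $D^*\ge2$, this takes time $n^{O(D^*)}$ and gives diameter at most $f(D^*,1)\log^*n$.

## 4 Hardness

A strict budget can force a direction on the edges of an undirected graph. We use this to embed a layered construction in the style of [3]. Its building block is the set cover reduction of Lund and Yannakakis [14].

LEMMA 4.1. *There is an integer constant $\beta\ge1$ with the following property, where $\eta(g)=2^{-g^\beta}$. Given a 3CNF formula of size $m$ and an integer $g\ge2$, we can construct in time $m^{O(\log g)}/\eta(g)$ an integer $k$ and a set system in which every element lies in some set. If the formula is satisfiable, then $k$ sets cover all elements. Otherwise, any $gk$ or fewer sets leave at least an $\eta(g)$ fraction of the elements uncovered.*

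*Proof.* We use the PCP theorem with parallel repetition [1, 19], in the regular form of [4]. For $\delta=1/(16g^2)$, it gives in time $m^{O(\log(1/\delta))}$ a biregular bipartite graph with label sets of size $(1/\delta)^{O(1)}$. Each edge $e$ has a map $\pi_e$ from left labels to right labels, and a labeling satisfies $e$ if $\pi_e$ maps its left label to its right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $\delta$ fraction. By cloning vertices, which preserves both properties, we may assume that each side has $k/2$ vertices.

The elements are the pairs $(e,x)$, where $x$ is a 0/1 function on the right labels. There is one set for each vertex and label. For a left vertex and label $\alpha$, it contains the pairs $(e,x)$ with $e$ incident to the vertex and $x(\pi_e(\alpha))=1$. For a right vertex and label $\alpha$, it contains those with $x(\alpha)=0$. Every element lies in some set, and a satisfying labeling gives a cover by $k$ sets.

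Now suppose the formula is unsatisfiable, and choose at most $gk$ sets. Call an edge *light* if its two ends have at most $4g$ chosen labels in total. At least half of the edges are light. If all elements of $e$ are covered, then some pair of chosen labels satisfies $e$; to see this, take $x$ to be the indicator of the chosen right labels. Giving each vertex a random chosen label therefore satisfies each fully covered light edge with probability at least $1/(4g^2)$. So such edges make up at most a $4g^2\delta=1/4$ fraction. At least a quarter of the edges thus have an uncovered element, and each edge has $2^{g^{O(1)}}$ elements. □

**Layered Graph:** Put $g_1=4$ and $g_{i+1}=4g_i/\eta(g_i)$. For $i=1,\dots,t$, apply Lemma 4.1 to the same formula with $g=g_i$, obtaining elements $\mathcal U_i$, sets $\mathcal S_i$, and an integer $k_i$. Let $W_i=\mathcal U_1\times\dots\times\mathcal U_{i-1}$, whose members we call *words*. Layer $i$ has a vertex $(\sigma,S)$ for each $\sigma\in W_i$ and $S\in\mathcal S_i$. Layer 0 is a single vertex $r'$, joined to the root $r$ at cost 0. The other edges are as follows.

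- Every vertex of layer 1 is joined to $r'$ at cost 1.
- A vertex $(\sigma u,S')$ of layer $i\ge2$ is joined to $(\sigma,S)$ at cost $i$ whenever $u\in S$.
- Every vertex of layer $i\ge1$ is joined to $r$ at cost $i+2^{-i}/(k_i|W_i|)$.

If layer $i$ has $n_i$ vertices, the budget is $B=\sum_{i=1}^t(i\,n_i+2^{-i})$.

LEMMA 4.2. *If the formula is satisfiable, some spanning tree within the budget has diameter at most 4. Otherwise, every spanning tree within the budget has diameter greater than $t$.*

*Proof.* In the satisfiable case, fix a cover of size $k_i$ for each $i$. Attach $r'$ to $r$, and attach $(\sigma,S)$ to $r$ whenever $S$ belongs to the cover. Every other vertex has a neighbor in the previous layer that is attached to $r$, and we attach it there. The cost is $B$ and the depth is at most 2.

For the other case, root a tree of cost at most $B$ at $r$. Every edge at a vertex of layer $i$ costs at least $i$, and $B<\sum_i i\,n_i+1$. Hence no vertex has its parent in the next layer. Call a vertex *open* if its parent is $r$. Layer $i\ge1$ has fewer than $2^ik_i|W_i|$ open vertices.

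Call a word $u_1\cdots u_j$ *far* if, for each $l\le j$, there is no open vertex $(u_1\cdots u_{l-1},S)$ with $u_l\in S$. We claim that at least a $2^{i+1}/g_i$ fraction of $W_i$ is far, for all $i\le t+1$. This is trivial for $i=1$. At most a $2^i/g_i$ fraction of the words in $W_i$ have more than $g_ik_i$ open vertices. By Lemma 4.1, every other far word stays far under at least an $\eta(g_i)$ fraction of its extensions. So the far fraction of $W_{i+1}$ is at least $2^i\eta(g_i)/g_i=2^{i+2}/g_{i+1}$, which proves the claim.

Take a far word $u_1\cdots u_t$ and a set $S\ni u_t$. The vertex $(u_1\cdots u_{t-1},S)$ is not open. Its parent is therefore some $(u_1\cdots u_{t-2},S')$ with $u_{t-1}\in S'$, which is again not open. Continuing in this way, its path to $r$ visits every layer. □

THEOREM 4.1. *There is a constant $c_0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm finds a spanning tree of cost at most $\mathrm{OPT}_4$ and diameter at most $\log^*n-c_0$ on all sufficiently large graphs with $\mathrm{OPT}_4<\infty$. Unless $\mathrm P=\mathrm{NP}$, none achieves this cost with constant diameter.*

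*Proof.* For a large constant $C$, the numbers $s_i=Cg_i^\beta$ satisfy $s_{i+1}\le2^{s_i}$. So the largest $t$ with $g_{t+1}\le\log m$ is at least $\log^*m-O(1)$. For this $t$, the graph is built in time $m^{O(\sum_i\log g_i)}=m^{O(\log\log m)}$, and hence $t\ge\log^*n-O(1)$. By Lemma 4.2, checking the cost and diameter of the algorithm's output decides satisfiability. For constant $t$, the construction takes polynomial time. □

Since $\mathrm{OPT}_D\le\mathrm{OPT}_4$, the same bound holds for every $D\ge4$.

**Large Diameters:** Our last reduction is a recursive form of the path problem with forbidden pairs [6]. Given a 3CNF formula with $s$ clauses, form a *block* with junctions $v_0,\dots,v_s$. Each literal occurrence in clause $j$ becomes its own path from $v_{j-1}$ to $v_j$. This path has one spare interior vertex, and one interior vertex for each occurrence of the opposite literal. The two vertices created for a pair of opposite occurrences are *twins*. The formula is satisfiable exactly when some $v_0$–$v_s$ path contains no pair of twins. We may assume that there is at least one pair of twins.

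Let the block have $m$ vertices, and fix an integer $i\ge1$. A *chain* consists of $M=m^i$ blocks in series, so it has at most $N=Mm$ vertices. Let $\Gamma_0$ be a single edge of cost 0. To form $\Gamma_j$, take a chain with all edges of cost $j$. For each pair of twins, add a new copy of $\Gamma_{j-1}$ whose two ends are those twins. The ends of $\Gamma_j$ are the ends of its chain.

LEMMA 4.3. *If the formula is satisfiable, some minimum spanning tree of $\Gamma_j$ has its ends within distance $N$ and has diameter at most $2^j(N^2+1)$. Otherwise, the ends are at distance at least $M^j$ in every minimum spanning tree.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. The copies of $\Gamma_{j-1}$ are disjoint, and their edges are cheaper than those of the chain. So the minimum spanning trees of $\Gamma_j$ consist of a minimum spanning tree in each copy, together with a spanning tree of the chain with twins identified.

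In the satisfiable case, an end-to-end path of the chain that contains no pair of twins remains a path after the identification. Extend it to a spanning tree, and use the inductive tree in every copy. A path in the result uses at most $N$ chain edges, crosses at most $N/2$ copies from end to end, and uses parts of at most two more. The diameters therefore satisfy $\Delta_j\le2\Delta_{j-1}+N^2$ with $\Delta_0=1$, which gives the bound.

In the unsatisfiable case, the tree path between the ends crosses all $M$ blocks. If it crossed a block using chain edges alone, it would join two twins and close a cycle with the tree in their copy. So in each block it crosses some copy of $\Gamma_{j-1}$ from end to end, and its length is at least $M\cdot M^{j-1}$. □

THEOREM 4.2. *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish instances with optimal diameter at most $n^\delta$ from those with optimal diameter at least $n^{1-\delta}$, even when $B=\mathrm{mst}(G)$.*

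*Proof.* Take $G=\Gamma_i$ with $i=\lceil5/\delta\rceil$. Then $M^i\le n\le N^i=M^{i+1}$, so the construction takes polynomial time. By Lemma 4.3, the optimal diameter is at most $2^{i+1}n^{4/i}$ in the satisfiable case and at least $n^{i/(i+1)}$ otherwise. For large $m$, the first bound is at most $n^\delta$ and the second is at least $n^{1-\delta}$. □
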